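# On the Relative Contrast of Distance Metrics for Every Dimensionality, Database Size and Query Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** In high dimensional space, the nearest and farthest neighbors of a query lie at almost the same distance. Aggarwal, Hinneburg and Keim showed that for two uniform points, a query at the origin and $d\to\infty$, the relative contrast of the $L_k$ norm is proportional to $1/\sqrt{(2k+1)d}$. We replace this limit by an estimate which holds for every dimensionality $d$, database size $n$, real $k>0$ and query point in the cube. It has the exact leading constant and an error term of the best possible uniform order. The decay in $k$ turns out to depend on the query. When the query is drawn like the data and $\log n\le d$, the logarithm of the farthest-to-nearest ratio has expected order $\sqrt{(\log n)/d}$, uniformly over $0<k\le\infty$. For such queries we also find the smallest contrast over all norms and quasi-norms, with its exact asymptotic constant.

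## 1 Introduction

Similarity search and clustering rely on some records being appreciably closer to a query than others. Beyer et al. [2] showed that this often fails in high dimensionality, where the *relative contrast* $R=(Dmax-Dmin)/Dmin$ tends to zero. Aggarwal, Hinneburg and Keim [1] asked how the loss depends on the metric. For uniform data they obtained the factor $1/\sqrt{2k+1}$, which led them to recommend small and fractional values of $k$. Their theorem fixes $n$ and $k$, leaves a gap of a factor $n-1$ for $n$ points, and puts the query at the origin.

The closest later work is by Biau and Mason [3]. For fixed $k$ and a query at the origin, they identified the limit law of $Dmax-Dmin$ as that of a normal sample range. They also allowed $n$ to grow, provided that $k\ge1$ and $n=o(d^{1/5}/\log^{6/5}d)$. Tyukin et al. [13] proved exponential concentration uniformly in $k$, including for the difference of two uniform points. Giannella [5] showed that the contrast vanishes at every query when $n$ is subexponential, and He et al. [7] estimated a related ratio by a normal approximation. The advantage of fractional metrics has been questioned for other distributions [4] and in experiments [9]. The norm of a single vector with growing $k$ is studied in [8], [12].

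In this paper we let $n$, $d$, $k$ and the query vary together. Let $w_n$ be the expected range of $n$ independent standard normal variables. Our main result is
$$E[\log(1+R)]=w_n\sigma+O\big((\log n)/d_*\big),$$
where $\sigma$ and the effective dimensionality $d_*$ are explicit functions of $k$ and the query. At the origin, it shows that the law of [1] holds when $(k+1)\log n\ll d$, and we show that it fails when $(k+1)\log n\gg d$.

Both [1] and [3] regard the choice of the origin as harmless. In fact the origin minimizes $\sigma$. For a query drawn from the data distribution, the constant $1/\sqrt{2k+1}$ is replaced by one which tends to $1/\sqrt8$, and for two points $L_\infty$ gives more contrast than every fixed $L_k$ with $k\ge4$. For such queries and $\log n=o(d)$, the least contrast of any norm or quasi-norm is asymptotic to $w_n/\sqrt{d\log(d/\log n)}$.

Section 2 treats an arbitrary query, Section 3 a random query, and Section 4 general distance functions. Section 5 summarizes the results, and two proofs are given in the Appendix.

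## 2 Behavior of the $L_k$-norm at an Arbitrary Query Point

Table 1 collects the notation. The index $i$ refers to coordinates. A subscript $j$ denotes the value of a quantity at the $j$th of the $n$ independent data points.

**Table 1.** Notations and Basic Definitions

| Notation | Definition |
|---|---|
| $d\ge1$, $n\ge2$ | Dimensionality and number of data points |
| $\lambda$, $h$ | $\lambda=\log n$ and $h=\sqrt{\lambda/d}$ |
| $X$, $z$ | A data point and the query, both in $[0,1]^d$ |
| $Y_i$, $b_i$ | $Y_i=\lvert X_i-z_i\rvert$ and $b_i=\max(z_i,1-z_i)$ |
| $\Vert Y\Vert_k$ | The $L_k$ distance $(\sum_iY_i^k)^{1/k}$ |
| $Dmax$, $Dmin$ | Farthest and nearest distance to the query |
| $R$, $\rho$ | Relative contrast, and $\rho=\log(1+R)=\log(Dmax/Dmin)$ |
| $\Phi$ | Standard normal distribution function |
| $w_n$ | $\int(1-\Phi^n-(1-\Phi)^n)$; $w_2=2/\sqrt\pi$ and $w_n\sim\sqrt{8\lambda}$ |
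| $\Vert V\Vert_{\exp}$ | $\inf\{t>0:E\,e^{\lvert V\rvert/t}\le2\}$ |

**Theorem 1 (Aggarwal, Hinneburg and Keim).** *Let the data be uniform, $z=0$ and $n=2$, and let $k$ or $1/k$ be a positive integer. Then $\lim_{d\to\infty}\sqrt d\,E[R]=C/\sqrt{2k+1}$ for a constant $C$.*

*Proof.* See Theorems 2 and 3 of [1]. ∎

In this section the coordinates $X_i$ are independent, and each has a density on $[0,1]$ lying between $1/K$ and $K$. The densities may differ. The positive constants $c,C$, and those implied by $O$ and $\asymp$, depend only on $K$. For uniform data they are absolute. For $0<k<\infty$ define
$$\sigma^2=\frac{\sum_i \mathrm{var}[Y_i^k]}{k^2\big(\sum_iE[Y_i^k]\big)^2},\qquad \beta_i=\Big(\frac{b_i}{\max_l b_l}\Big)^k,\qquad d_*=\sum_i\beta_i .$$

We use three elementary facts about the exponential norm.

- A tail bound $P[|V|\ge t]\le Ce^{-t/\tau}$ gives $\|V\|_{\exp}=O(\tau)$.
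- If $Ee^{|V|/\tau}\le e^a$ with $a\ge\log2$, then $\|V\|_{\exp}\le2a\tau$ by Jensen's inequality. In particular, a maximum over $n$ variables costs a factor $O(\lambda)$.
- If $\|V\|_{\exp}\le1/4$, then $E[V^2e^{2|V|}]\le C\|V\|_{\exp}^2$.

We also need a known normal coupling; see Rio [10] and Zaitsev [15]. The Appendix derives the form used here.

**Lemma 1.** *Let $\xi_i$ be independent and centered, with $E|\xi_i|^m\le\frac12m!\,\tau^{m-2}E\xi_i^2$ for all integers $m\ge3$. Suppose that $W=\sum\xi_i$ has a continuous distribution and variance $v^2$. Then*
$$P[|W|\ge x]\le2\exp\big(-\tfrac14\min(x^2/v^2,\ x/\tau)\big),\tag{1}$$
*and some function $G$ of $W$ is standard normal with $\|W-vG\|_{\exp}\le C\tau$.*

Put $V_i=Y_i/b_i$. Its density on $[0,1]$ lies between $1/A$ and $A$, where $A=2K$. Let
$$S=\sum_i\beta_iV_i^k,\qquad \mu=E[S],\qquad W=\frac{S-\mu}{k\mu}.$$
Then $S$ is a constant multiple of $\|Y\|_k^k$, and $W$ has variance $\sigma^2$.

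**Lemma 2.** *We have $\sigma^2\asymp\sum_i\beta_i^2/((k+1)d_*^2)\le1/((k+1)d_*)$, and Lemma 1 applies to $W$ with $\tau=C/d_*$. Consequently*
$$P[|W|\ge x]\le2\exp\big(-c\,d_*\min(kx^2,x)\big).\tag{2}$$

*Proof.* Let $H_i=\frac{k+1}{k}(V_i^k-EV_i^k)$. We compare with the uniform density, using $\mathrm{var}[V]=\min_aE(V-a)^2$. This shows that $(k+1)EV_i^k$ and $(2k+1)EH_i^2$ both lie in $[1/A,A]$. Hence so does $(k+1)\mu/d_*$.

If $k\ge1$, then $|H_i|\le2$. If $k<1$, then $0\le\frac{k+1}k(1-V_i^k)\le2\log(1/V_i)$. This gives $E|H_i|^m\le4^mA\,m!$, while $EH_i^2\ge1/(3A)$. In both cases $H_i$ satisfies the moment condition with $\tau=C$. The claims follow because $W=\sum_i\beta_iH_i/((k+1)\mu)$ and $\beta_i\le1$. ∎

The nearest distance appears in a denominator, so we must also control very small values of $S$.

**Lemma 3.** *For $0<u\le1/2$ we have $P[S\le u\mu]\le2u^{cd_*/k}$.*

*Proof.* Let $\gamma=A^{-3}$ and $a=\gamma/k$. For $0<v\le1$,
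$$P[V_i\le v]\le\min\big(Av,\ 1-(1-v)/A\big)\le v^\gamma .$$
Here we use $Av\le\sqrt v$ when $v\le A^{-2}$, and $1-v\ge v\log(1/v)$ otherwise. Therefore, for $\theta>0$,
$$Ee^{-\theta V_i^k}\le\Gamma(1+a)\,\theta^{-a}\le((1+a)/\theta)^a.$$
Since $\beta_i\le1$, Jensen's inequality gives $Ee^{-\theta S}\le((1+a)/\theta)^{ad_*}$. Markov's inequality with $\theta=ad_*/(u\mu)$ now yields
$$P[S\le u\mu]\le\big(e(1+1/a)\,u\mu/d_*\big)^{ad_*}\le(eAu/\gamma)^{\gamma d_*/k}.$$
This proves the claim for $u\le(\gamma/(eA))^2$. For the remaining $u$, apply (2) with $x=1/(2k)$, which gives $P[S\le\mu/2]\le2e^{-cd_*/k}$. ∎

**Theorem 2.** *Let $n\ge2$, $d\ge1$, $0<k<\infty$ and $z\in[0,1]^d$ be arbitrary. There are independent standard normal variables $G_1,\dots,G_n$, with range $\mathcal W=\max G_j-\min G_j$, such that $\|\rho-\sigma\mathcal W\|_{\exp}\le C\lambda/d_*$. In particular,*
$$\big|E[\rho]-w_n\sigma\big|\le C\,\frac{\log n}{d_*}.$$
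*If $\log n\le cd_*$, then with $\bar D=(E\|Y\|_k^k)^{1/k}$ we also have*
$$E\big|R-\sigma\mathcal W\big|+E\Big|\frac{Dmax-Dmin}{\bar D}-\sigma\mathcal W\Big|\le C\,\frac{\log n}{d_*}.$$

*Proof.* Let $T=\log(\|Y\|_k/\bar D)=\frac1k\log(1+kW)$. Then $\rho$ is the range of $T_1,\dots,T_n$, and $W-T\ge0$.

On the event $S\ge\mu/2$ we have $kW\ge-1/2$, and so $W-T\le\min(kW^2,|W|)$. By (2), this minimum is at least $t$ with probability at most $2e^{-cd_*t}$.

On the event $S<\mu/2$ we have $W<0$. There $W-T\ge t$ forces $S\le\mu\min(1/2,e^{-kt})$. By Lemma 3 this also has probability at most $2e^{-cd_*t}$.

Thus $\|W-T\|_{\exp}\le C/d_*$, and Lemmas 1 and 2 give $\|T-\sigma G\|_{\exp}\le C/d_*$. The first claim follows from $|\rho-\sigma\mathcal W|\le2\max_j|T_j-\sigma G_j|$.

Now suppose that $\lambda\le cd_*$, and let $M=\max_j|T_j|$. Then
$$\|M\|_{\exp}\le C(\sigma\sqrt\lambda+\lambda/d_*)\le C\sqrt{\lambda/d_*}\le1/4.$$
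Both $R$ and $(Dmax-Dmin)/\bar D$ differ from $\rho$ by at most $2M^2e^{2M}$, whose mean is $O(\lambda/d_*)$. ∎

At the origin, $d_*=d$ and $\sigma\asymp1/\sqrt{(k+1)d}$. The normal range fluctuates on the scale $1/\sqrt\lambda$, and the error in Theorem 2 is $o(\sigma/\sqrt\lambda)$ when $(k+1)\lambda^3=o(d)$. For our class of densities, the limit law of [3, Proposition 5] therefore extends from $n=o(d^{1/5}/\log^{6/5}d)$ to $n=\exp(o(d^{1/3}))$, for every fixed $k>0$. We note that [3] requires only moment conditions.

The classical polar decomposition shows that the error term cannot be reduced.

**Lemma 4.** *Let the data be uniform, and let $I$ be a nonempty set of coordinates. Then $(X-z)_I=e^{-\xi/|I|}\Theta$, where $\xi$ is standard exponential and independent of $\Theta$ and the other coordinates. Moreover, $E[\rho]\ge\lambda/d$ for all $k$ and $z$.*

*Proof.* Let $e^{-\xi/|I|}$ be the least $t$ with $(X-z)_I\in t([0,1]^I-z_I)$. Scaling this box by $t$ multiplies its volume within any cone by $t^{|I|}$. This proves the first claim.

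For the second, let $I$ contain all coordinates, and compare the two points with the smallest and largest $\xi_j$. Their values of $\log\|\Theta\|_k$ have equal means. The $\xi_j$ have expected range $\sum_{l<n}1/l\ge\lambda$. ∎

**Corollary 1.** *For uniform data, $z=0$, and all $n$, $d$ and $k$,*
$$E[\rho]=\frac{w_n}{\sqrt{(2k+1)d}}+O\Big(\frac{\log n}d\Big),\qquad E[\rho]\asymp\sqrt{\frac{\log n}{(k+1)d}}+\frac{\log n}{d}.$$
*The ratio of $E[R]$ to $w_n/\sqrt{(2k+1)d}$ tends to $1$ if $(k+1)\lambda/d\to0$, and to $\infty$ if $(k+1)\lambda/d\to\infty$.*

*Proof.* Here $d_*=d$ and $\sigma^2=1/((2k+1)d)$. Combine Theorem 2, Lemma 4 and $R\ge\rho$. ∎

**Corollary 2.** *For uniform data, fixed $k$ and $\log n=o(d)$, we have $E[R]\sim w_n\sigma$ uniformly in $z$. Furthermore $\sigma\ge1/\sqrt{(2k+1)d}$, with equality only at the vertices and the center of the cube.*

*Proof.* The variable $Y_i$ is distributed as $B_iU$. Here $U$ is uniform and, independently, $B_i$ equals $z_i$ with probability $z_i$ and $1-z_i$ otherwise. Hence
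$$\mathrm{var}[Y_i^k]\ge(EB_i^k)^2\,\mathrm{var}[U^k]=k^2(EY_i^k)^2/(2k+1).$$
Summing and applying the Cauchy–Schwarz inequality gives the bound on $\sigma$. Equality requires all $B_i$ to equal one constant. The first claim now follows from Theorem 2, since $d_*\ge2^{-k}d$. ∎

The constant in Theorem 1 thus belongs to the least favorable query.

## 3 Queries Drawn from the Data Distribution

From now on the data are uniform, and the query $Z$ is an independent uniform point. Expectations include $Z$. The coordinates $Y_i$ of one data point are then independent with density $2(1-y)$. Different data points are dependent through $Z$.

Let $a(z)$ and $v(z)$ be the mean and variance of $|X_1-z|^k$, so that $a(z)=(z^{k+1}+(1-z)^{k+1})/(k+1)$. With $\mathrm B$ denoting the beta function, integration gives
$$\kappa_k^2:=\frac{E\,v(Z_1)}{k^2(E\,a(Z_1))^2}=\frac{(k+2)^2}{4k^2}\left[\frac{2k^2+k+1}{(2k+1)(2k+3)}-2\,\mathrm B(k+2,k+2)\right].\tag{3}$$

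**Lemma 5.** *For all $n$, $d$ and $0<k<\infty$, we have $\kappa_k\asymp1$ and*
$$\big|E[\rho]-w_n\kappa_k/\sqrt d\big|\le C(k+1)h^2,\qquad (E\rho^2)^{1/2}\le Ch+C(k+1)h^2.$$

*Proof.* The $b_i$ are uniform on $[1/2,1]$. The number $N$ of indices with $b_i\ge1-\frac1{2(k+1)}$ is binomial with parameters $d$ and $1/(k+1)$. Each such index has $\beta_i\ge1/2$. Since also $d_*\ge1$, we get $3d_*\ge N+1$. Hence
$$E[d_*^{-2}]\le E\frac{18}{(N+1)(N+2)}\le\frac{18(k+1)^2}{d^2},$$
and Lemma 2 gives $E\sigma^2\le C/d$. Applying Theorem 2 conditionally on $Z$ proves the bound on $E\rho^2$. It also gives $|E\rho-w_nE\sigma|\le C(k+1)h^2$.

By the proof of Lemma 2, $a(Z_i)\asymp b_i^k/(k+1)$ and $v(Z_i)\asymp k^2b_i^{2k}/(k+1)^3$. Also $Eb_i^k\asymp Eb_i^{2k}\asymp1/(k+1)$. Thus $\kappa_k\asymp1$, and the ratios $a(Z_i)/Ea$ and $v(Z_i)/Ev$ are at most $C(k+1)$. Their averages $\bar a$ and $\bar v$ over $i$ therefore have mean $1$ and variance $O(\epsilon^2)$, where $\epsilon^2=(k+1)/d$.

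We have $\sqrt d\,\sigma=\kappa_k\sqrt{\bar v}/\bar a$. If $\bar a\ge1/2$, this is within $C(|\bar a-1|+|\bar v-1|)$ of $\kappa_k$. The event $\bar a<1/2$ has probability $O(\epsilon^2)$, and on it we use Cauchy–Schwarz with $E[d\sigma^2]\le C$. So $E|\sqrt d\,\sigma-\kappa_k|\le C\epsilon$. Finally, $w_n\epsilon/\sqrt d\le C(k+1)h^2$. ∎

Lemma 5 gives the exact constant when $(k+1)h\to0$. The order of magnitude persists for all larger $k$.

**Theorem 3.** *For all $n\ge2$, $d\ge1$ and $0<k\le\infty$, with $h=\sqrt{(\log n)/d}$,*
$$c(h+h^2)\le E[\rho]\le(E\rho^2)^{1/2}\le C(h+h^2).$$
*If $h\le c$, then $E[R]=E[\rho]+O(h^{3/2})$.*

*Proof.* The quantity $d^{-1/k}\|Y\|_k$ lies between the geometric mean of the $Y_i$ and $1$. So $\rho$ is at most the largest of the $n$ values of $\frac1d\sum_i\log(1/Y_i)$. Since $EY_i^{-1/2}=8/3$, we obtain
$$Ee^{d\rho/2}\le e^{\lambda+d}.\tag{4}$$
The dominating variable does not depend on $k$, so it suffices to treat finite $k$.

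*Upper bound.* For $h\ge1$ use (4). For $h<1$ and $k\le1/h$ use Lemma 5. Now let $h<1$ and $k>1/h$.

Choose $m=\lceil\lambda\rceil$ disjoint blocks of $r=\lfloor d/m\rfloor\ge c/h^2$ coordinates. Let $e^{-\eta_l}$ be the largest $Y_i$ in block $l$, and let $\bar\eta$ be the average of the $\eta_l$. The inequality of arithmetic and geometric means, together with $\log x\le x$, gives
$$-\bar\eta\le\log\|Y\|_k-\frac{\log m}k\le\frac{\|Y\|_k^k}{km}.$$

We have $E\|Y\|_k^k\le2d/k^2\le2\lambda$, and the summands $Y_i^k$ lie in $[0,1]$. Hence $E\exp\|Y\|_k^k\le e^{4\lambda}$. The maximum of the right side over the $n$ points therefore has exponential norm at most $C/k\le Ch$.

For the left side,
$$P[\eta_l\ge t]=\big(1-(1-e^{-t})^2\big)^r\le e^{-cr\min(t,t^2)}.$$
So $Ee^{c\sqrt r\,\eta_l}\le2$ for a suitable $c$, and $E\exp(c\sqrt r\,m\max_j\bar\eta_j)\le n2^m$. Therefore
$$\|\max_j\bar\eta_j\|_{\exp}\le Ch,\tag{5}$$
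which completes the upper bound.

*Lower bound.* For $h\ge1/2$ use Lemma 4. If $(k+1)h\le c_0$, where $c_0$ is a small constant, use Lemma 5. There remains the case $h<1/2$ and $(k+1)h>c_0$.

Let $I=\{i:b_i\ge1-h\}$ and $Q=\sum_{i\notin I}Y_i^k$. Then
$$E[Q]\le\frac{2d}{k+1}\int_0^{1-h}z^{k+1}dz\le2c_0^{-2}\lambda(1-h)^k .$$
Let $N'$ count the indices with $Y_i\ge1-h/2$, all of which belong to $I$. The counts $|I|$ and $N'$ are binomial. Their means are $2hd$ and $\lambda/4$, both bounded below. By the Paley–Zygmund inequality, each count reaches half its mean with probability at least $c$. Both counts are increasing in the independent variables $1_{\{i\in I\}}+1_{\{Y_i\ge1-h/2\}}$. By Harris's inequality, the two events occur together with probability at least $c^2$.

Apply Lemma 4 to $I$ conditionally on $Z$, and note that $\|\Theta\|_k^k\ge N'(1-h/2)^k$. Using Markov's inequality for $|I|$ and $Q$, we find that the following event has probability at least $c$:
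$$hd\le|I|\le Chd,\qquad Q\le C\lambda(1-h)^k,\qquad\|\Theta\|_k^k\ge\tfrac\lambda8(1-h/2)^k.\tag{6}$$

We have $\log\|Y\|_k=g(\xi)$, where
$$g(x)=\tfrac1k\log\big(e^{-kx/|I|}\|\Theta\|_k^k+Q\big)$$
is a nonincreasing random function independent of $\xi$. If $I$ is empty, $g$ is constant and $\xi$ is an auxiliary variable. On (6), for $0\le x\le\lambda/2$, we have $e^{-x/|I|}(1-h/2)\ge1-h$. Hence $-g'(x)\ge c/(hd)$ there. Comparing the points with the smallest and largest $\xi_j$ gives
$$E[\rho]\ge\frac{c}{hd}\int_{\lambda/4}^{\lambda/2}\big(1-e^{-nx}-(1-e^{-x})^n\big)\,dx\ge\frac{c\lambda}{hd}=ch .$$
The integrand is $P[\min\xi_j<x<\max\xi_j]$, which is bounded below on this interval uniformly in $n\ge2$.

Finally, $0\le R-\rho\le\rho^{3/2}e^{2\rho}$. If $h\le c$, then $d\ge16$, and (4) gives $Ee^{8\rho}\le C$. Hölder's inequality proves the last claim. ∎

**Corollary 3.** *Let $n=2$. Then $\lim_{d\to\infty}\sqrt d\,E[R]$ equals $2\kappa_k/\sqrt\pi$ for finite $k$, and $\sqrt\pi(1-1/\sqrt2)$ for $k=\infty$. The limit for $L_\infty$ exceeds the limit for every finite $k\ge4$.*

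*Proof.* For finite $k$ use Lemma 5 and Theorem 3. Now let $k=\infty$. In a given coordinate, one point has $Y_i>1-u$ with probability $u^2$, and both points do so with probability $O(u^3)$. So the two values of $\sqrt d(1-\|Y\|_\infty)$ converge jointly to independent variables with tail $e^{-t^2}$. Their mean absolute difference is
$$2\int_0^\infty e^{-t^2}(1-e^{-t^2})\,dt=\sqrt\pi(1-1/\sqrt2)>0.519.$$
Theorem 3 supplies uniform integrability and the passage from $\rho$ to $R$.

Dropping the beta term in (3) leaves $\frac{2k^2+k+1}{4k^2}\cdot\frac{k+2}{2k+1}\cdot\frac{k+2}{2k+3}$, a product of decreasing factors. For $k\ge4$ this gives $\kappa_k^2\le37/176$, and so $2\kappa_k/\sqrt\pi<0.518$. ∎

**Table 2.** Values of $\lim\sqrt d\,E[R]$ for $n=2$, computed from the formulas above

| Query | $k=1/2$ | $k=1$ | $k=2$ | $k=4$ | $k=10$ | $k\to\infty$ | $L_\infty$ |
|---|---|---|---|---|---|---|---|
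| Origin | 0.798 | 0.651 | 0.505 | 0.376 | 0.246 | 0 | 0 |
| Random | 0.904 | 0.757 | 0.618 | 0.517 | 0.447 | 0.399 | 0.519 |

For a random query, fractional metrics gain only a bounded factor, and the contrast is not monotone in $k$.

## 4 General Distance Functions

We now look beyond the $L_k$ family. A *distance function* is a continuous map $\|\cdot\|$ on $\mathbb R^d$ which is positive away from $0$ and satisfies $\|tw\|=|t|\,\|w\|$. It may depend on $n$ and $d$, but not on the data or the query. It need not be convex or symmetric in the coordinates.

Throughout this section $h\to0$, and $n$ may be fixed or growing. Put $\ell=\log(d/\lambda)=2\log(1/h)$ and $s=\sqrt{d\ell}$. Let $\psi(y)=y/(1+h-y)$ for $0\le y<1+h$, with $\psi=\infty$ beyond, and let $\chi(y)=y\psi'(y)$. Since $\psi$ is convex,
$$\|w\|_*=\inf\Big\{t>0:\ \sum_i\psi(|w_i|/t)\le d\,E\psi(Y_1)\Big\}$$
is an Orlicz norm. We analyze it through
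$$\Delta=\frac1s\sum_i\big(\psi(Y_i)-E\psi(Y_i)\big),\qquad J=\frac1{s^2}\sum_i\chi(Y_i).$$

**Lemma 6.** *(i) We have $E|J-1|\to0$ and $\|\max_j|\Delta_j|\|_{\exp}\le C\sqrt\lambda$. With probability at least $1-4e^{-c\sqrt\ell}$, all $n$ points satisfy $|J_j-1|\le\ell^{-1/2}$ and $|\Delta_j|\le\lambda^{1/2}\ell^{1/4}$.*

*(ii) Some function $G$ of $(X,Z)$ is standard normal given $Z$ and satisfies $E|\Delta-G|\to0$. The expected range of the $\Delta_j$ is at most $(1+o(1))w_n$.*

*Proof.* The variable $1-Y_1$ has density $2u$. Integration gives
$$E\psi\to1,\qquad E\psi^2=\ell+O(1),\qquad E\chi=\ell+O(1),\qquad E\chi^2=O(h^{-2}).$$
On $[0,1]$ we have $\psi\le1/h$ and $\chi\le2/h^2$. Thus $\Delta$ has variance $1+o(1)$, and its summands are bounded by $(\lambda\ell)^{-1/2}$. Similarly, $J$ has mean $1+O(1/\ell)$ and variance $O(1/(\lambda\ell^2))$, and its summands are bounded by $2/(\lambda\ell)$. Part (i) follows from (1) and a union bound. The failure probability is at most $4ne^{-c\lambda\sqrt\ell}$.

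Let $\mu_Z$ and $\sigma_Z^2$ be the mean and variance of $\Delta$ given $Z$. Since $E[\psi(Y_1)\mid Z]\le\log\frac1{Z_1(1-Z_1)}$, we have $E\mu_Z^2=O(1/\ell)$. Hence $E\sigma_Z^2\to1$. Also, $\sigma_Z^2$ is a sum of independent terms in $[0,1/(\lambda\ell)]$, so its variance tends to $0$. Lemma 1, applied conditionally on $Z$, gives
$$\|\Delta-\mu_Z-\sigma_ZG\|_{\exp}\le C(\lambda\ell)^{-1/2}.$$
Therefore $E|\Delta-G|\to0$, and the expected range is at most $w_nE\sigma_Z+C\sqrt{\lambda/\ell}$. ∎

The rate $\sqrt{d\log d}$ is familiar from estimation for densities which vanish linearly at an endpoint (Woodroofe [14]). For fixed $n$, our lower bound adapts the idea of Hájek's convolution theorem [6], using the solution of Stein's equation for the normal law.

**Theorem 4.** *Let the data and the query be uniform, and let $\log n=o(d)$. Taking the infimum over all distance functions,*
$$\inf E[R]=(1+o(1))\,\frac{w_n}{\sqrt{d\log(d/\log n)}}.$$
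*The same holds for $E[\rho]$, and the norm $\|\cdot\|_*$ attains both asymptotically.*

*Proof. Upper bound.* The number $\theta=\log\|Y\|_*$ is the root of the decreasing function $\Psi(t)=\sum_i\psi(e^{-t}Y_i)-dE\psi$. We have $\Psi(0)=s\Delta$. Uniformly for $|t|\le2h\ell^{-1/4}$,
$$-\Psi'(t)=\sum_i\chi(e^{-t}Y_i)=(1+o(1))s^2J.$$
On the event of Lemma 6(i) we have $|\Delta_j|/s\le h\ell^{-1/4}$. There $\theta_j=(1+o(1))\Delta_j/s$, uniformly in $j$. By Lemma 6, this event contributes at most $(1+o(1))w_n/s$ to $E[\rho]$.

In all cases $\|Y\|_*\ge\|Y\|_\infty/(1+h)$. Convexity of $\psi$ gives $\|Y\|_*\le1+s|\Delta|/(dE\psi)$. Since $\log(1/\|Y\|_\infty)\le\bar\eta$, inequality (5) and Lemma 6(i) show that $\|\rho\|_{\exp}\le Ch\sqrt\ell$. So the exceptional event contributes $O(h\sqrt\ell\,e^{-c\sqrt\ell})$, and $E[R-\rho]=O(h^2\ell)$. Both are negligible compared with $w_n/s\asymp h/\sqrt\ell$.

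*Lower bound.* Take any sequence of distance functions. Passing to subsequences, we may assume that $E\rho\le w_n/s$, and that $n$ is fixed or tends to infinity. Let
$$f=\log\|X-Z\|-E\log\|X-Z\|.$$
Replacing $X$ by an independent copy changes $f$ by at most $E\rho$ in mean absolute value. By symmetry, the same is true of $Z$. Hence
$$E|f|\le2E\rho,\qquad E\max_j|f_j|\le3E\rho.\tag{7}$$
The case $n\to\infty$ is Lemma 7 in the Appendix. Here let $n$ be fixed, and put $T=sf$, so that $E|T|\le2w_n$.

The vector $w=X-Z$ has density $p(w)=\prod_i(1-|w_i|)$. Let $r$ be its radial coordinate, and let $\Sigma=\sum_i\big(\frac{Y_i}{1-Y_i}-1\big)$. Along each ray, $r^dp$ vanishes at both ends and $\partial_r(r^dp)=-r^{d-1}p\,\Sigma$. Integration by parts gives
$$E[r\,\partial_rH]=E[\Sigma H]\tag{8}$$
whenever $H(w)$ is continuously differentiable along rays, with $H$ and $r\partial_rH$ bounded.

With $U_i=1-Y_i$, the difference $\Sigma-s\Delta$ is the centered sum of the terms $Y_ih/(U_i(U_i+h))$. The part of a term with $U_i\le h$ has mean at most $2h$. The remaining part has second moment at most $1$. Thus
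$$E|\Sigma/s-\Delta|\le(4hd+\sqrt d)/s\to0.$$

Define
$$\gamma=\frac{1-\Phi^n-(1-\Phi)^n}{\Phi'},\qquad g=n\big(\Phi^{n-1}-(1-\Phi)^{n-1}\big).$$
Then $x\gamma(x)-\gamma'(x)=g(x)$ and $E\gamma(G)=w_n$. By Mills' inequality, $\gamma$ and $\gamma'$ are bounded. The function $g$ is Lipschitz.

Fix $B>0$ and let $F(t)=B\tanh(t/B)$. Apply (8) to $H=F(T)\gamma(\Delta)$, noting that $r\partial_rT=s$ and $r\partial_r\Delta=sJ$. With Lemma 6, this gives
$$E[F'(T)\gamma(\Delta)]=E\big[F(T)\big(\gamma(\Delta)\Sigma/s-J\gamma'(\Delta)\big)\big]=E[F(T)g(G)]+o(1).$$
Since $0\le1-F'(t)\le|t|/B$, the left side is at least $w_n-2w_n(\sup\gamma)/B-o(1)$.

Let $j_+$ and $j_-$ index the largest and smallest $G_j$. Given $Z$, the $G_j$ are independent standard normal variables. As $F$ is $1$-Lipschitz,
$$E[F(T)g(G)]=E[F(T_{j_+})-F(T_{j_-})]\le sE\rho.$$
Letting $d\to\infty$ and then $B\to\infty$ gives $\liminf sE\rho\ge w_n$. Since $R\ge\rho$, the proof is complete. ∎

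At the origin, $L_1$ has more contrast than $L_\infty$ by a factor of order $\sqrt{d/\log n}$. For a random query, Theorems 3 and 4 show that no $L_k$ metric improves on any distance function by more than $O(\sqrt{\log(d/\log n)})$.

## 5 Conclusions and Summary

We obtained a formula for the relative contrast which is uniform in the dimensionality, the database size, the norm parameter and the query. It determines the range in which the law $1/\sqrt{(2k+1)d}$ is valid, and shows that this law describes the least favorable query. For queries drawn from the data distribution, all $L_k$ metrics have the same order of contrast, and we found the asymptotic minimum over all distance functions.

The analysis assumes independent coordinates, and Sections 3 and 4 assume uniform data. The results concern contrast only, and make no claim about classification or clustering accuracy.

## Appendix

**Proof of Lemma 1.** Inequality (1) is Bernstein's inequality. Let $\epsilon=\tau/v$. Under the same moment condition, Cramér's theorem [11, Lemma 2.3 and Theorem 3.1] gives absolute constants such that
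$$\Big|\log\frac{P[\pm W>vx]}{1-\Phi(x)}\Big|\le C\epsilon(1+x)^3\qquad\text{for }x\ge0,\ \ \epsilon(1+x)\le c_1 .$$
We may take $c_1$ as small as we wish. Let $G=\Phi^{-1}(F_W(W))$, where $F_W$ is the distribution function of $W$. If $\epsilon>c_1/3$, then $W$ and $vG$ both have exponential norm $O(\tau)$, and we are done.

Otherwise put $x_0=c_1/\epsilon-1\ge2$. By symmetry it suffices to consider $x=W/v\ge0$. On $[(x-1)/2,\infty)$, the derivative of $-\log(1-\Phi)$ is at least $c(1+x)$. For $x\le x_0$, Cramér's estimate therefore gives $G\ge(x-1)/2$ and $|G-x|\le C\epsilon(1+x)^2$. For $x>x_0$, monotonicity shows that both $x$ and $G$ are at least $c/\epsilon$. In either case,
$$|W-vG|\le C\tau\big(1+G^2+\min(W^2/v^2,\ |W|/\tau)\big).$$
Each term in the parentheses has bounded exponential norm, the last by (1). ∎

The remaining case of Theorem 4 uses a change of measure. We construct two laws which differ by an exact dilation of $X-Z$ and leave the query uniform.

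**Lemma 7.** *In the setting of Theorem 4, suppose that $n\to\infty$ and $E\rho\le w_n/s$. Then $E\rho\ge(1-o(1))w_n/s$.*

*Proof.* Fix $0<\delta<1/2$ and put $t=(1-\delta)\sqrt{2\lambda}/s$. Then $t\to0$ and $\log(1/t)\sim\ell/2$. Define probability densities on $[0,1]$ by
$$q_+(y)\propto(e^t-y)1_{\{y\le e^{-t}\}},\qquad q_-(y)\propto(e^{-t}-y)1_{\{y\le e^{-3t}\}}.$$
Multiplication by $e^{-2t}$ carries $q_+$ to $q_-$. Let $p_\pm(y)=q_\pm(y)/(2u)$, where $u=1-y$. The functions $p_\pm$ are uniformly bounded, and $p_\pm=1\pm t/u+O(t)$ for $u\ge3t$.

Let $\varepsilon_\pm(z)=\int_0^1p_\pm(|x-z|)\,dx-1$. Since $|p_\pm-1|\le C\min(1,t/u)$,
$$|\varepsilon_\pm(z)|\le Ct\min\Big(\log\frac1t,\ \log\frac1{z(1-z)}\Big).$$
The function $\varepsilon_\pm$ has integral zero and is symmetric about $1/2$. It therefore integrates to zero over each half of $[0,1]$. Put
$$\mathcal P=\{z<\tfrac12,\ 0<x-z<\tfrac12\}\cup\{z>\tfrac12,\ 0<z-x<\tfrac12\},$$
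$$r_\pm(x,z)=p_\pm(|x-z|)-2\varepsilon_\pm(z)1_{\mathcal P}(x,z).$$
For small $t$ we have $r_\pm\ge0$, and $\int r_\pm\,dx=1$ for almost every $z$. The correction term integrates to zero on each line $x-z=w$. So under $r_\pm$, the difference $x-z$ has density $q_\pm(|w|)/2$.

Let $\nu_\pm$ be the law of $(X,Z)$ with density $\prod_ir_\pm(x_i,z_i)$. By homogeneity of the distance function,
$$f\text{ under }\nu_-\text{ has the law of }f-2t\text{ under }\nu_+.\tag{9}$$

The estimates above give $\iint(r_\pm-1)^2=(1+o(1))t^2\ell$ and $\iint|r_\pm-1|^3=O(t^2)$. We use the elementary inequalities
$$r\log r\le(r-1)+\tfrac12(r-1)^2+|r-1|^3,\qquad r\log^2r\le(r-1)^2.$$
They show that under $\nu_\pm$, the logarithm of its density has mean at most $(1+o(1))(1-\delta)^2\lambda$ and variance $O(\lambda)$. By Chebyshev's inequality, the density exceeds $n^{1-\delta}$ with $\nu_\pm$-probability $o(1)$.

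Let $\mathcal A$ be any Borel set of pairs $(x,z)$, and let $\pi(z)$ be the volume of its section at $z$. The query is uniform under $\nu_\pm$. Hence, uniformly in $\mathcal A$,
$$\nu_\pm(\mathcal A)\le E\min\big(1,n^{1-\delta}\pi(Z)\big)+o(1)\le E\big[1-(1-\pi(Z))^n\big]+o(1).\tag{10}$$
For the second step, separate the cases $\pi\le n^{\delta/2-1}$ and $\pi>n^{\delta/2-1}$. The last expectation is the probability that some data point, paired with $Z$, lies in $\mathcal A$.

Apply (10) to $\{f>y\}$ with $\nu_+$, and to $\{f\le y\}$ with $\nu_-$. By (9), uniformly in $y$,
$$P[\min_jf_j\le y<\max_jf_j]\ge\nu_+(y<f\le y+2t)-o(1).$$
Fix $B>0$ and integrate over $|y|\le(B+2)t$. This gives
$$E\rho\ge2t\,\nu_+(|f|\le Bt)-o(t).$$
By (10), (7) and Markov's inequality,
$$\nu_+(|f|>Bt)\le\frac{3E\rho}{Bt}+o(1)\le\frac CB+o(1).$$
Letting $B\to\infty$ yields $E\rho\ge(1-\delta-o(1))\sqrt{8\lambda}/s$. Since $\delta$ is arbitrary and $w_n\sim\sqrt{8\lambda}$, the lemma is proved. ∎
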